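# What a Common Preference Order Is Worth: Sharp Individual Regret for Group Learning in a Broadcast Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform preference model of Liu and Liu, in which $M$ users rank $N$ options in the same unknown order but value them differently. Say that a user has $k$ peers if, for each option, at least $k$ users lose as much as it does by choosing that option. Nobody knows who the peers are. With one choice per step and a long enough horizon $T$, the minimax regret of such a user is, up to universal constants,
$$\sqrt{T\cdot\min\Big\{N,\ \frac Nk+\log\Big(1+\frac{NM}{k^2}\Big)\Big\}}.$$
Up to a logarithm, the speedup over individual learning therefore equals $k$ until $k=N$, stays at $N$ until $k=\sqrt{NM}$, and then grows as $k^2/M$. The rate is the same whether users disclose their rewards or only their choices. When $k$ is unknown, one algorithm attains the rate for all $k$ within a factor polylogarithmic in $NM$, and a factor $\sqrt{\log N}$ can be unavoidable.

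## I. Introduction

Suppose $M$ users repeatedly choose among $N$ options with unknown mean rewards and broadcast what they do. Liu and Liu [1] asked what a user gains from the group when everyone agrees on the ranking of the options but not on their values. For their algorithm U_FULL they state the regret bound
$$\sum_j\Big\lceil \frac{8\log T}{M\Delta^i_j}\Big\rceil+\text{const.},\tag{1}$$
where $\Delta^i_j$ is user $i$'s gap at suboptimal option $j$. When only choices are shared, their bound improves on individual learning by a constant factor.

We ask how large the gain can be, uniformly over instances. Two diners may both prefer restaurant A to restaurant B while one of them barely notices the difference. That diner's reports point the right way on average, but are mostly noise. The gain should therefore depend on the number $k$ of users who care at least as much as user $i$, and on how well they are hidden among the others.

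Learning alone gives regret $\sqrt{NT}$, and treating the group as one average user gives $\sqrt{NMT}/k$. Both can be far from optimal. For $k=N$ and $M=N^2$ both equal $\sqrt{NT}$, while we show that the optimal regret is $\Theta(\sqrt{T\log N})$. We determine the optimal rate for every $N$, $M$ and $k$.

For identical users, the case $k=M$, Barnea, Lancewicki and Mansour [2] obtain the leading term $\sqrt{NT/M}$ up to a logarithm. Gordon, Rolf and Tambe [3] allow user-specific sensitivities but assume they are known. Wang et al. [4] assume that the users' means are numerically close. The closest statistical model is that of Saad, Verzelen and Carpentier [5], who identify the best of several experts ordered identically on all tasks. They count total queries, up to polylogarithmic factors, so their learner can concentrate on the informative tasks. Here each user supplies one sample per step and pays for it. To our knowledge neither the three regimes nor the sharp rate was known.

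Several of our tools are borrowed. The lower bound combines the averaging argument of [6] with the mixture method of sparse signal detection, where terms like $\log(1+d/s^2)$ are familiar [7]. The algorithms use MOSS [8], median elimination [9], nominations from random subsets [10], sampled pivots from parallel selection [11], and signalling through actions in the spirit of [12].

Section II sets up the model. Sections III and IV treat known and unknown $k$, and Section V concludes. The longer proofs are in the appendices.

## II. Problem formulation and system model

There are users $\mathcal U=\{1,\dots,M\}$ and a set $\Omega$ of $N\ge2$ options. At each step, user $u$ picks one option $a^u(t)$; this is the case $K=1$ of [1]. Option $j$ gives user $u$ IID rewards in $[0,1]$ with mean $\mu^u_j$, independently across users and options.

Preferences are *uniform*: under an indexing unknown to the users,
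$$\mu^u_1\ge\mu^u_2\ge\dots\ge\mu^u_N\qquad\text{for all }u.$$
Thus $a\le b$ means that $a$ is ranked at least as high as $b$. With $\Delta^u_j=\mu^u_1-\mu^u_j$, the weak regret of user $i$ is
$$R^i(T)=\mathbb E\sum_{t=1}^T\Delta^i_{a^i(t)}.$$

Let $\Delta^{(k)}_j$ be the $k$-th largest of $\Delta^1_j,\dots,\Delta^M_j$. User $i$ **has $k$ peers** if $\Delta^i_j\le\Delta^{(k)}_j$ for all $j$. A user counts as its own peer, and the peers may vary with the option.

Under *full information* all choices and rewards are broadcast. Under *partial information* only choices are. Users follow a common protocol and share a random seed, from which all random choices are drawn.

Throughout, $c$ and $C$ denote positive universal constants, and
$$\Lambda=\frac{NM}{k^2},\qquad H=H_k=\min\Big\{N,\ \frac Nk+\log(1+\Lambda)\Big\}.$$

We use one result from the bandit literature [13, Theorem 9.1, rescaled]. On $d$ arms with $\sigma$-sub-Gaussian rewards and means in $[0,1]$, MOSS with horizon $\tau$ has regret at most
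$$39\sigma\sqrt{d\tau}+d.\tag{2}$$

## III. Group learning with a known number of peers

### A. Lower bound

**Theorem III.1.** For all $N\ge2$, $1\le k\le M$, $T\ge1$ and every full information algorithm, there is a Bernoulli instance in which user 1 has $k$ peers and
$$R^1(T)\ge2^{-12}\min\{T,\sqrt{HT}\}.$$

*Proof.* See Appendix A. ∎

In this instance the peers are exact copies of user 1. The bound holds even if a central planner directs everyone for user 1's benefit. For $N\le M\le e^N$ it has three regimes.

| Number of peers | Order of $H$ | Speedup $N/H$, up to a logarithm |
|---|---|---|
| $k\le N$ | $N/k+\log(M/k)$ | $k$ |
| $N\le k\le\sqrt{NM}$ | $\log(1+NM/k^2)$ | $N$ |
| $k\ge\sqrt{NM}$ | $NM/k^2$ | $k^2/M$ |

With two options and any $M$, even $\sqrt M$ exact copies improve a user's regret by only a constant factor.

The theorem also constrains (1). For $N=2$ and $k=1$, the hard instance has a gap of order $T^{-1/2}$, so the sum in (1) is $O(1+\sqrt T\log T/M)$ while the regret is $\Omega(\sqrt T)$. Take $T=\lfloor e^{cM}\rfloor$. For any algorithm satisfying (1), the constant term must then be exponential in $M$ on some instances.

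### B. Known $k$, full information (P_FULL)

We first replace each reward by a coin flip with that reward as its bias. This makes all rewards Bernoulli without changing their means.

If $H=N$, every user runs MOSS alone. Otherwise P_FULL works in phases $r=0,1,\dots$ with accuracy $\epsilon=\epsilon_r=2^{-r}/k$. Each user $u$ holds a *fallback* option $f_u$, initially the same for all users. In each phase the group builds a shortlist and then updates the fallbacks.

**Probes.** A probe lets a user examine an arbitrarily bad option cheaply while preserving the common order. A *level-$\ell$ probe* of $a$, for a positive integer $\ell$, lasts $2\ell/\epsilon^2$ steps. The user alternates between $a$ and $f_u$. Let $S_t$ be the total reward of $a$ minus that of $f_u$ after $t$ pairs. If $S_t$ reaches $-\ell/\epsilon$, the user freezes $S$ and plays $f_u$ for the remaining steps. The value $Y_a$ of the probe is the final $S$ multiplied by $\epsilon/\ell$.

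**Lemma III.2.** Let $v^u_a=\max\{(\mu^u_a-\mu^u_{f_u})/\epsilon,\,-1\}$. The level-$\ell$ probes of user $u$ satisfy the following.

- (a) If $a\le b$, then $Y_a$ stochastically dominates $Y_b$.
- (b) $P(|Y_a-v^u_a|\ge x)\le2e^{-\ell x^2/2}$ for $0<x\le1$.
- (c) The expected regret of a probe is at most its length times $\Delta^u_{f_u}+\epsilon$.
- (d) $v^u_1\ge\dots\ge v^u_N$, and $v^u_1-v^u_a\ge\min\{\Delta^u_a/\epsilon,1\}$.

*Proof.* See Appendix B. ∎

**Votes and nominations.** Let $\gamma=1/12$. To cast a *vote* $V^u(a,b)$, user $u$ makes fresh probes of $a$ and $b$ at level $\lceil128\gamma^{-2}\log(4\Lambda^2)\rceil$. The vote is $+1$ if $Y_a-Y_b>\gamma/2$, is $-1$ if $Y_a-Y_b<-\gamma/2$, and is $0$ otherwise.

To *nominate* from a set, a user runs stages $t=1,2,\dots$ until one option remains. In stage $t$ it probes each remaining option at level $\lceil512\gamma^{-2}t^4\log(24\cdot2^t)\rceil$ and keeps the half with the larger values, rounded up.

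**Shortlist.** Let $G=\min\{k,N,\Lambda\}$, $m=\lfloor G^{1/5}\rfloor$ and $D=2^{16}$. Let $G_0\ge D$ be a sufficiently large universal constant. If $G<G_0$, the shortlist is $A=\Omega$. Otherwise start from $A=\Omega$ and run the following round 12 times.

1. *Pivot.* Draw $a_1,\dots,a_m$ independently and uniformly from $A$. Each user draws a uniform pair $(x,y)\in\{1,\dots,m\}^2$ and casts $V^u(a_x,a_y)$. Let $\hat w_{xy}$ be $m^2$ times the sum of the votes on $(x,y)$. The pivot is $b=a_y$ for an index $y$ with $\max_x\hat w_{xy}\le k/m$, or $b=a_1$ if there is no such index.
2. *Challenge.* Put $s=\lceil D|A|/k\rceil$ and $\rho=s/|A|$. Each user draws a uniform $s$-subset of $A$, nominates $c_u$ from it, and casts $V^u(c_u,b)$. Let $Z_a$ be the sum of the votes of the users who nominated $a$.
3. *Update.* Replace $A$ by $A'=\{b\}\cup\{a\in A:Z_a\ge\theta\}$, where $\theta=\rho k/(2D)$.

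If more than $3N/G$ options remain after these rounds, keep an arbitrary one.

**Lemma III.3.** Building the shortlist takes at most $CH\epsilon^{-2}$ steps, and $|A|\min\{1,M/k^2\}\le CH$. Given the past, with probability at least $7/8$ some $a\in A$ satisfies $\Delta_a^{(\lceil k/2\rceil)}\le\epsilon$.

*Proof.* See Appendix C. ∎

**Selection.** For $\tau=\lceil H\epsilon^{-2}\rceil$ steps, run MOSS on $B=A\cup\{f_u\}$ in one of two modes.

- If $k^2\le M$, each user runs it on its own rewards (*private mode*).
- If $k^2>M$, all users play the same option and give MOSS their average reward (*pooled mode*).

The new fallback is the option played at a common, uniformly random step of this run. In pooled mode all users therefore keep the same fallback.

**Theorem III.4.** Under P_FULL, every user $i$ with $k$ peers has
$$R^i(T)\le C\big(\sqrt{HT}+Hk^2\big).$$
Hence the minimax regret is $\Theta(\sqrt{HT})$ for all $T\ge Hk^4$.

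*Proof.* See Appendix D. ∎

The common order is essential. Without it, and with $M\ge Nk$, give each of the $N$ hard mean vectors for a single user to $k-1$ fixed users. Whichever of these vectors user 1 has, it has $k-1$ exact copies, yet the other users' rewards reveal nothing about it. Its worst-case regret is then $\Omega(\sqrt{NT})$ for $T\ge N$.

### C. Known $k$, partial information (P_PART)

**Theorem III.5.** There is a partial information algorithm P_PART under which every user $i$ with $k$ peers has
$$R^i(T)\le C\big(\sqrt{HT}+Hk^2+N\log^3(2T)\big).$$

*Proof.* We simulate P_FULL. All users can simultaneously broadcast one bit per step by choosing between two agreed options. Votes and nominees take $O(\log N)$ steps per phase, and private mode needs no further messages.

In pooled mode, keep a stock of samples for each option. When MOSS requests an option whose stock is empty and has been refilled $t$ times in this phase, everyone plays it $2^t$ times and broadcasts their number of successes. The shared seed then arranges each user's successes in a uniformly random order. By exchangeability, the resulting samples have the same law as the true ones. Each option is played at most twice as often as MOSS requests it, so the regret of selection at most doubles.

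By time $T$ there are $O(\log 2T)$ phases. Each has $O(N\log 2T)$ refills, and each message takes $O(\log 2T)$ steps. ∎

## IV. Group learning with an unknown number of peers

### A. Unknown $k$, full information (P_ADAPT)

Let $T\ge N$ and $\lambda=\lceil\log_2(2NM)\rceil$. P_ADAPT keeps an active set, initially $\Omega$. Its phases are indexed by $n=N,2N,4N,\dots$, and phase $n$ uses $\zeta=C_1(\lambda+\log(T/n))$ for a large universal constant $C_1$.

A *batch* tests $N$ pairs of active options, with repetitions allowed. For each $s$ that is a power of two below $N$ or equals $N$, every user draws $s$ of the pairs uniformly and plays both options of each pair $\lceil n/s\rceil$ times. Option $a$ is *certified above* its partner $b$ if either

- some user's empirical mean difference at some $s$ exceeds $\sqrt{s\zeta/n}$, or
- the group average of these differences at $s=N$ exceeds $\sqrt{N\zeta/(nM)}$.

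A phase runs a knockout tournament on the active set, with one batch per round. A certified option advances, and other cases are decided arbitrarily. A last batch compares the winner with every active option and deletes those it is certified above. The phase is padded with active options to exactly $4n\lambda^2$ steps.

**Theorem IV.1.** Under P_ADAPT, for every $k$ and every user $i$ with $k$ peers,
$$R^i(T)\le C\lambda^4\sqrt{H_kT}+5N\lambda^2.$$

*Proof.* See Appendix E. ∎

### B. Lower bound

Some loss is necessary, as it is for a single learner who does not know the proportion of optimal arms [14].

**Theorem IV.2.** Let $M=N$ be sufficiently large and let $T\ge N$. For every full information algorithm there are $k\le N^{1/3}$ and an instance in which user 1 has $k$ peers and
$$R^1(T)\ge c\sqrt{H_kT\log N}.$$

*Proof.* See Appendix F. ∎

## V. Conclusion

We determined the individual regret of group learning under uniform preferences, up to universal constants at long horizons. The gain from additional peers stalls between $N$ and $\sqrt{NM}$ of them, and withholding rewards does not change the rate. Our results concern one choice per step and cooperating users. We leave open the case $K>1$ and the exact logarithmic price of not knowing $k$, which for $M=N$ lies between $\log^{1/2}N$ and $\log^4N$.

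## Appendix A. Proof of Theorem III.1

In this appendix options carry their public labels.

**The instances.** Fix $\Delta\le1/4$ and let $p=\min\{1,32k/M\}$. Under $P_0$ all means are $1/2$. Under $P_j$, draw a set $Q$ that contains user 1 and contains each other user independently with probability $p$. Raise the mean of option $j$ to $1/2+\Delta$ for the users in $Q$.

Preferences are uniform, and user 1 has $k$ peers when $|Q|\ge k$. If $p<1$, then $|Q|-1$ is binomial with mean at least $16k$. Chebyshev's inequality gives $P(|Q|<k)\le16/225<1/14$.

Regard $P_0$ and $P_j$ as laws of the seed and the full history. Let $\overline{\mathrm{KL}}=\frac1N\sum_j\mathrm{KL}(P_0\|P_j)$. We claim that
$$\overline{\mathrm{KL}}\le\tfrac1{32}\quad\Longrightarrow\quad R^1(T)>\Delta T/4\ \text{ on some instance with }|Q|\ge k.\tag{3}$$
By the Pinsker and Jensen inequalities, the expected fraction of time that user 1 plays $j$ under $P_j$, averaged over $j$, is at most $1/N+1/8\le5/8$. The average regret is thus at least $3\Delta T/8$. Instances with $|Q|<k$ contribute at most $\Delta T/14$, which proves (3). Regret is continuous in the means, so (3) also holds with the distinct means required in [1].

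**Two bounds on the divergence.** Let $L^u_j(t)$ be the product, over user $u$'s plays of $j$ up to time $t$, of $1+2\Delta$ for a success and $1-2\Delta$ for a failure. This is a mean-one $P_0$-martingale. Write $L^u_j=L^u_j(T)$. Given the seed, actions are functions of the past, so
$$\frac{dP_j}{dP_0}=L^1_j\prod_{u\ge2}(1-p+pL^u_j).$$
Put $x=4T\Delta^2$. For each $u$,
$$\sum_j\mathbb E_0[-\log L^u_j]=-\tfrac T2\log(1-4\Delta^2)\le x.$$
Therefore
$$\overline{\mathrm{KL}}\le\frac xN+\frac1N\sum_{u\ge2}\sum_j\mathbb E_0\big[-\log(1+p(L^u_j-1))\big].\tag{4}$$
By concavity, $-\log(1-p+pL)\le-p\log L$. This gives
$$\overline{\mathrm{KL}}\le(1+32k)x/N.\tag{5}$$

For the second bound, fix $u$ and let $W_t=\sum_j\mathbb E_0(L^u_j(t)-1)^2$. Only one of these martingales moves at each step, so
$$W_t-W_{t-1}=4\Delta^2\,\mathbb E_0\big[L^u_{a^u(t)}(t-1)^2\big]\le8\Delta^2(1+W_{t-1}).$$
Hence $W_T\le e^{2x}-1$. If $p\le1/2$, apply $-\log(1+y)\le-y+y^2$, valid for $y\ge-1/2$, in (4). We obtain
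$$\overline{\mathrm{KL}}\le\frac xN+\frac{1024}{\Lambda}(e^{2x}-1).\tag{6}$$

**Conclusion.** Take $\Delta=2^{-10}\min\{1,\sqrt{H/T}\}$, so that $x\le2^{-18}H\le2^{-18}N$.

If $\log(1+\Lambda)\le64N/k$, then $H\le65N/k$, and (5) is at most $2081\cdot2^{-18}<1/32$.

Otherwise $\Lambda>64N/k$, so $p<1/2$. Also $H\le2\log(1+\Lambda)$, so $e^{2x}\le(1+\Lambda)^{2^{-16}}\le1+2^{-16}\Lambda$. Then (6) is at most $2^{-18}+2^{-6}<1/32$.

In both cases (3) gives the theorem. ∎

## Appendix B. Proof of Lemma III.2

Write $n=\ell/\epsilon^2$, $h=\ell/\epsilon$ and $d=\mu^u_a-\mu^u_{f_u}$. Both $n$ and $h$ are integers, and $v^u_a=\max\{nd/h,-1\}$. Let $\sigma\le n$ be the number of pairs played.

(a) Couple the unstopped walks so that the walk for $a$ is never below the walk for $b$. Their steps lie in $\{-1,0,1\}$. If the lower walk hits $-h$, its value is $-1$, the smallest possible. Otherwise neither walk stops, and the final values are ordered.

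(b) By Hoeffding's maximal inequality, the unstopped walk satisfies $\max_{t\le n}|S_t-td|<xh$ except with probability $2e^{-\ell x^2/2}$. Assume this event. If the walk never hits $-h$, then $Y_a=\max\{S_n/h,-1\}$ is within $x$ of $v^u_a$. If it hits $-h$ at time $t$, then $td<-h+xh\le0$, so $nd\le td$. Thus $-1\le v^u_a<-1+x$, while $Y_a=-1$.

(c) By Wald's identity the expected regret is
$$2n\Delta^u_{f_u}-d\,\mathbb E\sigma=2n\Delta^u_{f_u}-\mathbb ES_\sigma\le2n\Delta^u_{f_u}+n\epsilon.$$

(d) Monotonicity is immediate, and $v^u_1\ge0$. If $v^u_a=-1$, the difference is at least 1. Otherwise it equals $\Delta^u_a/\epsilon$. ∎

## Appendix C. Proof of Lemma III.3

Recall that $H=N/k+\log(1+\Lambda)$ here.

Suppose first that $G<G_0$. Then $A=\Omega$ contains option 1, and $|A|\min\{1,M/k^2\}=\min\{N,\Lambda\}$. If $k<G_0$, this is at most $G_0N/k$. Otherwise it is at most $\min\{G_0,\Lambda\}\le C\log(1+\Lambda)$.

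From now on $G\ge G_0$. The size bound follows from $|A|\le3\max\{N/k,1,k^2/M\}$. In each round a user casts two votes, of total level $O(\log\Lambda)$, and makes one nomination, of total level $O(\sum_t s2^{-t}t^5)=O(1+N/k)$. This gives the time bound. It remains to prove the probability bound.

**Votes.** Let $q=\Lambda^{-2}$. By Lemma III.2(b), both probes of a vote have error below $\gamma/8$ except with probability $q$. Together with parts (a) and (d), this gives three facts.

- (V1) $V^u(a,b)$ is stochastically larger when $a$ is ranked higher, and $V^u(b,a)$ has the law of $-V^u(a,b)$.
- (V2) If $a\le b$, then $\mathbb EV^u(a,b)\ge0$ and $P(V^u(a,b)=-1)\le q$.
- (V3) If $v^u_a-v^u_b\ge3\gamma/4$, then $P(V^u(a,b)=1)\ge1-q$.

Let $w(a,b)=\sum_u\mathbb EV^u(a,b)$. All its terms have the same sign, and $\mathbb EV^2=\mathbb EV+2P(V=-1)$. So for every pair,
$$\sum_u\mathbb E\,V^u(a,b)^2\le|w(a,b)|+2Mq.\tag{7}$$

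**Nominations.** With probability at least $3/4$, the nominee's $v^u$ is within $\gamma/4$ of the largest in the set. To see this, call a stage-$t$ probe accurate if its error is below $\gamma/(16t^2)$. This fails with probability at most $\delta_t=2^{-t}/12$. By Markov's inequality, except with probability $3\delta_t$, the best remaining option is accurate and fewer than half of the options are inaccurate. An accurate option is then kept, so the largest remaining $v^u$ falls by at most $\gamma/(8t^2)$. Summing over $t$ proves the claim.

We now analyze one round, given its input $A$. We use
$$\min\{k,N,\Lambda\}\ge m^5,\qquad\rho k\ge D,\qquad\frac{Mq}{\rho k^2}\le\frac1\Lambda,$$
where the last inequality follows from $\rho\ge1/N$.

**Step 1: the pivot.** Let $a_0=a_{y_0}$ be the best sampled option, and put $\beta=k/m$. The statistic $\hat w_{xy}$ has mean $w=w(a_x,a_y)$ and, by (7), variance at most $m^2(|w|+2Mq)$. Consider the following at most $2m$ requirements:

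- $\hat w_{xy_0}\le\beta$ for each $x$;
- $\hat w_{y_0y}>\beta$ for each $y$ with $w(a_0,a_y)>2\beta$.

In the first kind the mean is nonpositive. By Chebyshev's inequality, each requirement fails with probability at most $2m^2(1/\beta+Mq/\beta^2)$. The total is at most
$$\frac{4m^4}{k}+\frac{4m^5}{N\Lambda}\le\frac8m.$$
When all of them hold, an admissible index exists and the pivot satisfies
$$w_0:=w(a_0,b)\le2k/m.\tag{8}$$

**Step 2: the list shrinks.** The expected number of options in $A$ ranked above $a_0$ is $\sum_{t=1}^{|A|}(1-t/|A|)^m\le|A|/m$.

Condition on a pivot step satisfying (8), and fix $a\ge a_0$. By (V1), $Z_a$ is stochastically dominated by
$$Z'=\sum_u\mathbf 1\{c_u=a\}V^u(a_0,b),$$
with fresh votes. The terms are independent, $P(c_u=a)\le\rho$, and $a_0\le b$. So $0\le\mathbb EZ'\le\rho w_0$ and $\operatorname{Var}Z'\le\rho(w_0+2Mq)$. Therefore
$$P(Z_a\ge\theta)\le\frac{\mathbb EZ'^2}{\theta^2}\le4D^2\Big(\frac4{m^2}+\frac2m+\frac2\Lambda\Big)\le\frac{32D^2}m.$$
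By Markov's inequality, except with probability $8/m+33D^2/\sqrt m$,
$$|A'|\le1+|A|/\sqrt m.\tag{9}$$

**Step 3: a good option survives.** Let $a^*$ be the best option in $A$. Call $a\in A$ *close* if fewer than $k/24$ users have $v^u_{a^*}-v^u_a\ge\gamma$. Any option of $A$ ranked above a close option is close. We show that $A'$ contains a close option except with probability $192/D+C/\Lambda$.

Condition on the pivot step. If $b$ is close, we are done. Otherwise let $j\le b$ be the best option of $A$ that is not close. Fix a set $Q$ of $\lceil k/24\rceil$ users with $v^u_{a^*}-v^u_j\ge\gamma$.

*Case $s=1$.* Nominations are uniform. By (V2) and (V3), $w=w(a^*,b)\ge k/48$. Thus $\mathbb EZ_{a^*}=\rho w\ge2\theta$, and
$$P(Z_{a^*}<\theta)\le\frac{4(w+2Mq)}{\rho w^2}\le\frac{192}D+\frac C\Lambda.$$

*Case $s>1$.* Now $k<DN$ and $\rho k<2D$, so $\theta<1$. Say that $u\in Q$ *succeeds* if its subset contains $a^*$, its nominee satisfies $v^u_{c_u}\ge v^u_{a^*}-\gamma/4$, and its vote is $+1$. Such a nominee is ranked above $j$, so it is close.

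By (V3) and the bound on nominations, users in $Q$ succeed independently with probabilities between $\rho/2$ and $\rho$. The probability that none succeeds is at most $e^{-\rho k/48}\le48/D$.

By (V2) and independence across users, the probability that some $u\in Q$ succeeds while another user nominates $c_u$ and votes $-1$ is at most
$$k\rho\cdot M\rho q\le4D^2qM/k\le4D^3/\Lambda.$$
Here we used $M/k=\Lambda k/N\le D\Lambda$. Outside these two events, a close option has $Z_a\ge1>\theta$.

**Step 4: twelve rounds.** For large $G_0$, each round satisfies (9) and keeps a close option except with probability $1/96$. With probability at least $7/8$, all 12 rounds do. The final list then has at most $2+N/m^6\le3N/G$ options, so it is not truncated.

Let $a^{(0)}=1,a^{(1)},\dots,a^{(12)}$ be the best options of the successive lists. Fewer than $12\cdot k/24=k/2$ users have $v^u_{a^{(t-1)}}-v^u_{a^{(t)}}\ge\gamma$ for some $t$. Every other user has $v^u_1-v^u_{a^{(12)}}<1$, and hence $\Delta^u_{a^{(12)}}<\epsilon$ by Lemma III.2(d). ∎

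## Appendix D. Proof of Theorem III.4

If $H=N$, apply (2). Otherwise let $k'=\lceil k/2\rceil$ and $\bar\mu_a=\frac1M\sum_u\mu^u_a$.

**A loss function.** In private mode let $\Phi(j)=\Delta^i_j$. In pooled mode let
$$\Phi(j)=\min_{a\in\Omega}\Big\{\Delta^{(k')}_a+\frac{2M}k(\bar\mu_a-\bar\mu_j)^+\Big\}.$$
In both modes,
$$\Delta^i_j\le\Phi(j)\le\Delta^{(k')}_j.\tag{10}$$
Only the left inequality in pooled mode needs an argument. Fix $a$ and suppose $d=\Delta^{(k)}_j-\Delta^{(k')}_a>0$. At least $k-k'+1\ge k/2$ users have both $\Delta^u_j\ge\Delta^{(k)}_j$ and $\Delta^u_a\le\Delta^{(k')}_a$. For these users $\mu^u_a-\mu^u_j\ge d$. By uniform preferences the difference is nonnegative for all other users. So $\bar\mu_a-\bar\mu_j\ge kd/(2M)$, which gives $\Phi(j)\ge\Delta^{(k)}_j\ge\Delta^i_j$.

**Selection.** We claim that, given $B$, the selection run satisfies
$$\frac1\tau\,\mathbb E\sum_t\Phi(a^i(t))\le\min_B\Phi+C\epsilon.\tag{11}$$
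In private mode, Lemma III.3 gives $|B|\le C\tau\epsilon^2$, and (11) follows from (2).

In pooled mode, Lemma III.3 gives $|B|M/k^2\le C\tau\epsilon^2$. The definition of $\Phi$ implies, for $j\in B$,
$$\Phi(j)\le\min_B\Phi+\frac{2M}k\big(\max_B\bar\mu-\bar\mu_j\big).$$
The average reward is $1/(2\sqrt M)$-sub-Gaussian. By (2), the expected total excess is at most
$$\frac{2M}k\Big(20\sqrt{|B|\tau/M}+|B|\Big)\le C\tau\epsilon+Ck\tau\epsilon^2.$$
Since $k\epsilon\le1$, this proves (11).

**Summing over phases.** Let $\phi_r$ be the expectation of $\Phi(f_i)$ at the start of phase $r$. The set $B$ always contains $f_i$. By Lemma III.3 and (10), with conditional probability at least $7/8$ it also contains an option with $\Phi\le\epsilon_r$. So (11) gives
$$\phi_{r+1}\le C\epsilon_r+\phi_r/8.$$
Since $\phi_0\le1$, it follows that $\phi_r\le C\epsilon_r+8^{-r}$.

By Lemma III.2(c), Lemma III.3, (10) and (11), the expected regret of phase $r$ is at most
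$$CH\epsilon_r^{-2}(\phi_r+\epsilon_r)\le C\big(H/\epsilon_r+Hk^22^{-r}\big).$$
Phase $r\ge1$ begins by time $T$ only if $H\epsilon_{r-1}^{-2}\le T$. Summing over these phases and phase 0 proves the theorem. ∎

## Appendix E. Proof of Theorem IV.1

A batch takes at most $4n\lambda$ steps and a phase has at most $\lambda$ batches, so the schedule is feasible. For $x>0$ let
$$\eta(x)=\min\{1+N/x,\ NM/x^2\},\qquad\delta(x)=3\zeta\sqrt{\eta(x)/n}.$$
Then $\eta(k/\lambda)\le\lambda^2\eta(k)\le2\lambda^2H_k$.

For an integer $1\le x\le M$, let $s(x)$ be the smallest permitted $s$ that is at least $\min\{N,\zeta N/x\}$. Call a phase *good* if both of the following hold in each of its batches.

- Every individual and group estimate has error at most its certification threshold.
- For every pair and every $x$, one of the $x$ users with the largest mean difference on that pair draws it at size $s(x)$.

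These are $O(\lambda^2NM)$ events. Each fails with probability at most $2e^{-\zeta/2}$, by Hoeffding's inequality or by $(1-s(x)/N)^x\le e^{-\zeta}$. For large $C_1$, the phase is good except with probability $n/T$.

In a good phase every certificate agrees with the ranking, so option 1 is not deleted. Moreover, a tested option $a$ is certified above $b$ whenever at least $x$ users have $\mu^u_a-\mu^u_b\ge\delta(x)$. It suffices to check this for integer $x$.

- If $\eta(x)=1+N/x$, then $s(x)\le2\zeta\eta(x)$, so $\delta(x)$ exceeds twice the individual threshold.
- Otherwise the average difference is at least $x\delta(x)/M$, which exceeds twice the group threshold.

Suppose all phases through $n$ are good, and let $j$ remain active. Form a chain that starts at option 1, passes through the best survivor of each knockout round, and ends at $j$. It has at most $\lambda$ links. On each link, fewer than $k/\lambda$ users lose $\delta(k/\lambda)$ or more, since otherwise the earlier option would have advanced or $j$ would have been deleted. Hence
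$$\Delta^i_j\le\Delta^{(k)}_j\le\lambda\,\delta(k/\lambda)\le g_n:=3\lambda^2\zeta\sqrt{2H_k/n}.$$
This bounds the gap of every later play. The next phase lasts $8n\lambda^2$ steps and fails with probability at most $2n/T$. The first phase and its possible failure cost at most $5N\lambda^2$. Therefore
$$R^i(T)\le5N\lambda^2+\sum_{n:\,4n\lambda^2\le T}10n\lambda^2g_n\le5N\lambda^2+C\lambda^4\sqrt{H_kT}.\qquad∎$$

## Appendix F. Proof of Theorem IV.2

The idea is that a single play can be useful for only a bounded number of values of $k$.

Let $J=\lfloor(\log_2N)/12\rfloor$ and consider the $J$ values $k=4^J,4^{J+1},\dots,4^{2J-1}$. They satisfy $J\le k\le N^{1/3}$. For each, use the construction of Appendix A with
$$\Delta_k=2^{-11}\sqrt{JN/(kT)},\qquad p=32k/N\le1/2.$$
Consecutive values of $\Delta_k$ differ by a factor of 2, and $P_0$ is the same for all $k$.

**Counting useful plays.** Call a play of option $j$ by user $u$ *$k$-critical* if, just before it, the ratio $L^u_j$ computed with $\Delta_k$ lies in $[4/3,6]$. We claim that a play is critical for at most 7 values of $k$.

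Suppose $u$ has played $j$ a total of $n$ times, with $S$ more successes than failures. Since $y-y^2\le\log(1+y)\le y-y^2/4$ for $|y|\le1/2$,
$$2\Delta S-4n\Delta^2\le\log L^u_j\le2\Delta S-n\Delta^2.$$
Let $\Delta'$ be the largest value at which the play is critical. Then $n\Delta'<2S$. For $\Delta\le\Delta'/8$ it follows that $\Delta S\le\log L^u_j\le2\Delta S$. Criticality then forces $\Delta S\in[\frac12\log\frac43,\log6]$, which allows at most four values. At most three more lie in $(\Delta'/8,\Delta']$, which proves the claim.

There are $NT$ plays in total. So for some $k$, the $P_0$-expected number $\tau_k$ of $k$-critical plays is at most $7NT/J$. Fix this $k$ and write $\Delta=\Delta_k$.

**Bounding the divergence.** Define
$$\chi(L)=\begin{cases}0,&L\le2,\\(L-2)^2,&2\le L\le3,\\2L-5,&L\ge3.\end{cases}$$
The derivative of $\chi$ is 2-Lipschitz, and $\chi$ is affine on each side of $[2,3]$. Under $P_0$, a play moves $L$ to $L(1\pm2\Delta)$ with equal probabilities. The expected change of $\chi(L)$ is therefore zero unless the play is critical, and in that case it is at most $(2\Delta L)^2\le144\Delta^2$. Thus
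$$\sum_{u,j}\mathbb E_0\,\chi(L^u_j)\le144\Delta^2\tau_k.$$

With $y=p(L-1)$ we have
$$y-\log(1+y)\le9p^2+p\chi(L).$$
Indeed, for $L\le4$ the left side is at most $y^2\le9p^2$, and for $L>4$ it is at most $y\le p(2L-5)$. Since $\mathbb E_0y=0$, inequality (4) gives
$$\overline{\mathrm{KL}}\le\frac{4T\Delta^2}N+9Np^2+\frac{144p\Delta^2\tau_k}N\le2^{-20}+9216N^{-1/3}+2^{-7}.$$
For large $N$ this is below $1/32$. By (3), some instance in which user 1 has $k$ peers satisfies $R^1(T)\ge2^{-13}\sqrt{JNT/k}$. Finally,
$$H_k\le N/k+\log(1+N^2/k^2)\le2N/k,$$
which gives the theorem. ∎
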